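\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Low-rank Matrix Completion in an Arbitrarily Ill-conditioned Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of a $k\times n$ matrix of rank $r$ from random coefficients in a basis about which nothing is assumed. Existing guarantees require a well conditioned basis. We show that for wide matrices with random singular subspaces this requirement can be removed. In every basis, $O((rn+k^4)\log n)$ coefficients suffice for recovery to any accuracy. The sample size does not depend on the condition number of the basis, and the running time is polynomial in its logarithm. The rate is optimal when $k^4\le rn$. For nearly square matrices, a fraction $r(k/n)^{1/4}+r/k$ of the coefficients suffices, up to a logarithm of the dimension, condition number and accuracy. The algorithm is gradient descent on a penalized likelihood, and every approximate stationary point identifies the column space. Nuclear norm minimization cannot achieve this: in a suitable basis it fails from a constant fraction of the coefficients, whatever weights are used.
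\end{abstract}

\section{Introduction}

An incoherent $n\times n$ matrix of rank $r$ can be recovered from a small random sample of its entries by minimizing the nuclear norm \cite{CR,CT}. The optimal sample size $O(rn\log n)$ has recently been reached \cite{Har,Yan}. Gross \cite{Gross} extended the theory from entries to coefficients in an orthonormal basis. Tasissa and Lai \cite{TL} considered a general unit-norm basis $\{w_\alpha\}$ and the program
\begin{equation}\label{eq:nnm}
\text{minimize}\quad\|X\|_*\qquad\text{subject to}\quad \ip{w_\alpha}{X}=\ip{w_\alpha}{M},\quad\alpha\in\Omega .
\end{equation}
They asked whether the guarantees for entries persist in this setting, and what has to be assumed about the basis and the sample. Their theorem gives $O(rn\log^2n)$ coefficients under a correlation condition, coherence conditions, and the bound $\|H^{-1}\|_\infty=O(1)$, where $H$ is the Gram matrix of the basis. The last bound keeps the basis close to an orthogonal one. This paper takes up the two questions without it. Two examples show why that case matters.

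\paragraph{Indirect Measurements.}
Suppose that a low-rank matrix passes through a known invertible linear system, such as a blur, a diffusion or the evaluation of a polynomial, and that a few outputs are recorded. The outputs are coefficients in a non-orthogonal basis. The system may mix all rows and columns, and its condition number is often exponentially large.

\paragraph{Weighted Nuclear Norm Minimization.}
A standard response to uneven measurements is to minimize $\|D_1XD_2\|_*$ for suitable weights \cite{SS}. Which weights succeed is also asked in \cite{TL}. One might hope that every basis can be handled by some choice of them. We show that this is false.

\paragraph{Challenges}
In an ill-conditioned basis all the measurements can be nearly blind to the same features of $M$. Those features appear only in the low-order digits of the data, and they can be read only after the rest of $M$ is known to high precision. This can repeat at many scales. Orthogonalizing the sample does not help, because its span can itself be nearly degenerate. A dependence on the condition number also appears in anisotropic compressed sensing \cite{KG}. For sparse regression, Chandrasekaran, Meka and Stavropoulos \cite{CMS} showed that a random support allows efficient prediction under an arbitrary design. We know of no corresponding result for low-rank matrices in a general basis.

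Our approach is to treat the right factor of $M$ as Gaussian and to fit the covariance of the columns by maximum likelihood. This is the model of probabilistic PCA \cite{TB}. Xin and Wipf \cite{XW} proposed it for affine rank minimization, observed its tolerance of ill-conditioning in experiments, and analyzed its minimizers in special cases. The likelihood is not convex. Its shape has been studied when there are many independent observations \cite{ZUR}, whereas here there is only one. For entry sampling, the column space of a wide matrix has been estimated from second moments in \cite{CLV}.

\paragraph{Contributions}
\begin{enumerate}
\item In every basis of $\R^{k\times n}$, a random matrix of rank $r$ is recovered efficiently from $O((rn+k^4)\log n)$ random coefficients. A second bound gives polynomial savings for every aspect ratio $n\ge k^{1+c}$, when $r$ and the logarithm of the condition number are subpolynomial (Theorem \ref{thm:main}).
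\item For an arbitrary column space, the only condition needed on the basis is that the sample would determine $M$ stably if the column space were known. Not knowing it costs a factor two and an additive term (Theorem \ref{thm:oracle}).
\item There is a basis with polynomial condition number in which every weighted nuclear norm fails, for square matrices as well (Theorem \ref{thm:nnm}).
\end{enumerate}
Unlike the theorem of \cite{TL}, the two positive results require a random row space, and they say nothing about square matrices.

\paragraph{Outline}
Section \ref{sec:setup} introduces the oracle condition and the likelihood formulation. Section \ref{sec:main} states and proves the main results. Section \ref{sec:concl} concludes, and the appendix collects auxiliary facts.

\paragraph{Notation}
The letters $C,c$ denote positive absolute constants, whose values may change. The dimension $n$ is larger than an absolute constant. Other notation is listed below.
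\begin{center}
\begin{tabular}{|ll|ll|}\hline
$|x|$ & Euclidean norm & $\ip XY$ & $\tr(X^TY)$\\
$\|X\|$, $\|X\|_F$ & operator, Frobenius norm & $\sigma_r(X)$ & $r$-th singular value\\
$\Pi_\Sc$ & orthogonal projection onto $\Sc$ & $X\preceq Y$ & $Y-X$ is positive semidefinite\\\hline
\end{tabular}
\end{center}

\section{Matrix Completion Problem under an Arbitrary Basis}\label{sec:setup}

Let $r\le k\le n$ and $L=kn$. Let $\{w_\alpha\}_{\alpha=1}^L$ be a basis of $\R^{k\times n}$ with $\|w_\alpha\|_F=1$ and Gram matrix $H$. Put $\kappa=1/\lambda_{\min}(H)$, so that $\sum_\alpha\ip{w_\alpha}{X}^2\ge\|X\|_F^2/\kappa$ for all $X$.

\paragraph{Sampling Model.}
A sample of rate $p$ is a set $\Omega$ that contains each index independently with probability $p$. It is drawn independently of $M$. Write $m=|\Omega|$ and $\A X=(\ip{w_\alpha}{X})_{\alpha\in\Omega}$. Then $\A^*x=\sum_{\alpha\in\Omega} x_\alpha w_\alpha$ and $\|\A\|^2\le L$.

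\subsection{Oracle Condition}

\begin{definition}
For a subspace $\U\subset\R^k$, let $\sigma(\Omega,\U)$ be the minimum of $|\A X|$ over matrices $X$ with columns in $\U$ and $\|X\|_F=1$.
\end{definition}

If $\U$ is the column space of $M$, this is the least singular value of the linear system solved by an oracle who knows $\U$. The condition $\sigma(\Omega,\U)>0$ is necessary for any method, since otherwise a whole line of matrices of rank at most $r$ fits the data. For a random column space it holds in every basis.

\begin{lemma}\label{lem:oracle}
Let $\U$ be a uniformly distributed $r$-dimensional subspace, and let $\Omega$ be an independent sample of rate at least $200(r/k)\log n$. With probability at least $1-n^{-3}$,
\[
\sigma(\Omega,\U)\ge(\kappa n^r)^{-C\log n}.
\]
\end{lemma}

\begin{proof}
The argument is a numerical form of random sampling in a matroid \cite{Kar}. Let $U$ be a Haar distributed orthonormal basis of $\U$, and view $a_\alpha=U^Tw_\alpha$ as a vector in $\R^{rn}$. For a fixed index set $\Omega'$ put $S=\sum_{\alpha\in\Omega'}a_\alpha a_\alpha^T$. Let $N(s)$ be the number of eigenvalues of $S$ that are at most $s$, and let
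\[
B(s)=\{\alpha:\ s\,a_\alpha^T(S+sI)^{-1}a_\alpha\ge\gamma\},\qquad\gamma=\kappa^{-1}n^{-C_0r},
\]
with $C_0$ a large constant. We claim that for fixed $s>0$, with probability at least $1-n^{-20}$,
\begin{equation}\label{eq:dense}
|B(s)|\ge \frac{k}{8r}N(s).
\end{equation}

The set $B(s)$ is determined by the signs of $L$ polynomials of degree $O(L)$ in $U$. By Lemma \ref{lem:cover}, the pair $(B(s),N(s))$ takes at most $n^{Ckr}$ values. It is therefore enough to prove \eqref{eq:dense} for each value $(B,N)$ that has probability at least $n^{-Ckr-20}$. Lemma \ref{lem:select} gives $h\ge k/(8r)$ matrices $U_1,\dots,U_h$ with this value such that $[U_1\cdots U_h]$ has least singular value $\varsigma\ge n^{-Cr}$. The constants here do not depend on $C_0$.

For each $i$, the $N$ lowest eigenvectors of $S$ give an $N$-dimensional space of matrices $X_i$ with columns in the range of $U_i$. On this space $\ip{w_\alpha}{X_i}^2\le2\gamma\|X_i\|_F^2$ for $\alpha\notin B$. The sum of these spaces is direct, and its elements satisfy $\ip{w_\alpha}{X}^2\le2\gamma h\varsigma^{-2}\|X\|_F^2$ for $\alpha\notin B$. If $hN>|B|$, some nonzero $X$ in the sum is orthogonal to all $w_\alpha$ with $\alpha\in B$. Then $1/\kappa\le2\gamma hL\varsigma^{-2}$, which is false for large $C_0$. This proves \eqref{eq:dense}.

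Let $\ell_0=\log(2L/\gamma)$ and $s_i=e^{-8i\ell_0}$. For $i\ge1$ define
\[
\varphi_i=\frac1{8\ell_0}\int_{s_i}^{s_{i-1}}N(x)\frac{dx}x,\qquad\text{so that}\quad N(s_i)\le\varphi_i\le N(s_{i-1}).
\]
An index $\alpha\in B(s_i)$ is not in $\Omega'$, because $s_i<\gamma$ and members of $\Omega'$ have $a_\alpha^T(S+s_iI)^{-1}a_\alpha\le1$. By interlacing, adding $\alpha$ to $\Omega'$ lowers $N(x)$ by some $\chi(x)\in\{0,1\}$. Comparing determinants gives
\[
\int_0^L\frac{\chi(x)\,dx}{x+s_i}=\log\big(1+a_\alpha^T(S+s_iI)^{-1}a_\alpha\big)\ge\log\frac\gamma{s_i}.
\]
Hence $\int_0^L(1-\chi)\,dx/(x+s_i)\le\ell_0$, and $\varphi_i$ drops by at least $3/4$.

Now let the indices arrive at independent exponential times of mean one, and let $F_i(t)$ be the expectation of $\varphi_i$ at time $t$. Each $F_i$ is nonincreasing, and \eqref{eq:dense} gives
$-F_i'\ge\frac{3k}{32r}(F_{i+1}-n^{-18})$. Integrating over an interval of length $\Delta=32r/k$ yields
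\[
F_{i+1}(t+\Delta)\le F_i(t)/3+n^{-18}.
\]
Since $F_1(0)=rn$, the choice $j=\lceil5\log n\rceil$ gives $F_{j+1}(j\Delta)\le n^{-3}$. The indices that have arrived by time $j\Delta$ form a sample of rate at most $j\Delta$. With probability at least $1-n^{-3}$ it has $N(s_{j+1})=0$, that is, $\sigma^2>s_{j+1}$.
\end{proof}

\subsection{Likelihood formulation}

Fix a parameter $\Lambda\ge\max(n,\kappa)$ and put $\tau=\Lambda^{-26}$. The algorithm draws a standard Gaussian vector $g\in\R^\Omega$ and forms $y=\A M+\sqrt\tau\,g$. For a symmetric $k\times k$ matrix $K$ define
\[
H(K)=\big(\ip{w_\alpha}{Kw_\beta}\big)_{\alpha,\beta\in\Omega},\qquad\Sigma(K)=H(K)+\tau I .
\]
The map $K\mapsto H(K)$ preserves the semidefinite order, and $\|H(K)\|\le L\|K\|$. If $M=UV^T$ with $U$ fixed and $V$ standard Gaussian, then $y$ is Gaussian with covariance $\Sigma(UU^T)$.

Given a subspace $\Sc\subset\R^k$ and a number $\lambda>0$, let $K$ range over positive definite operators on $\Sc$, extended by zero to $\R^k$. Determinants, inverses and identities involving $K$ are taken on $\Sc$. The objective is
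\begin{equation}\label{eq:psi}
\Psi(K)=y^T\Sigma(K)^{-1}y+\log\det\big(\Sigma(K)/\tau\big)+\lambda(\tr K-\log\det K).
\end{equation}
All three terms are nonnegative. Let $\Gamma=K^{1/2}\nabla\Psi(K)K^{1/2}$, and call $K$ a \emph{stopping point} if $\|\Gamma\|\le1$.

\paragraph{Algorithm.}
\begin{enumerate}
\item Take $\Sc=\R^k$ and $s=k$, or take $\Sc$ from Lemma \ref{lem:reduce} and $s=550r/p$. Put $\lambda=pn/(100s)$.
\item Start from $K=I$ and let $\Psi_0=\Psi(I)$. Until a stopping point is reached, replace $K$ by
\[
K^{1/2}\Big(I-\frac{\Gamma}{20\Psi_0\|\Gamma\|}\Big)K^{1/2}.
\]
\item Let $\widehat\U$ be the span of the $r$ leading eigenvectors of $K$. Return the matrix $\widehat M$ with columns in $\widehat\U$ that minimizes $|\A\widehat M-\A M|$.
\end{enumerate}

\begin{lemma}\label{lem:descent}
Step 2 ends after at most $40\Psi_0^2$ iterations.
\end{lemma}
\begin{proof}
Let $Z=-K^{1/2}\Gamma K^{1/2}/\|\Gamma\|$ and $f(t)=\Psi(K+tZ)$. If $K$ is not a stopping point, then $f'(0)=-\|\Gamma\|_F^2/\|\Gamma\|<-1$. We have $-K\preceq Z\preceq K$, and so $-\Sigma(K)\preceq H(Z)\preceq\Sigma(K)$. The second term of \eqref{eq:psi} is concave. For $0\le t\le1/2$ it follows that
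\[
f''(t)\le16\,y^T\Sigma(K)^{-1}y+4\lambda\dim\Sc\le20\Psi_0 ,
\]
as long as $\Psi(K)\le\Psi_0$. Each iteration therefore lowers $\Psi$ by at least $1/(40\Psi_0)$.
\end{proof}

Running time is counted in real arithmetic operations, eigendecompositions and Gaussian draws.

\section{Main Result and proof}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\{w_\alpha\}$ be any unit-norm basis of $\R^{k\times n}$, let $0<\varepsilon<1$, and put $\ell=\log(n\kappa/\varepsilon)$. Let $M$ be a random matrix of rank $r$ with nonzero singular values in $[\varepsilon,1]$, whose row space and column space are each uniformly distributed. Suppose that
\begin{equation}\label{eq:pmain}
p\ge C\,\frac{r\log n}k+C\min\Big\{\frac{k^3\log n}{n},\ r\ell\Big(\frac kn\Big)^{1/4}\Big\}.
\end{equation}
Then, with probability at least $1-n^{-2}$, the algorithm runs in time polynomial in $n$ and $\ell$ and returns $\widehat M$ with $\|\widehat M-M\|_F\le\varepsilon$.
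\end{theorem}

With the first term of the minimum, the expected number of coefficients is $O((rn+k^4)\log n)$, whatever $\kappa$ and $\varepsilon$ may be. At least $rn$ coefficients are needed in every basis. The entry basis needs order $n\log n$ when $k\gg\log n$, since every column must be observed. For $k^4\le rn$ the rate is thus optimal up to the logarithm in every basis, and for bounded rank it is optimal up to a constant in the worst case over bases.

Theorem \ref{thm:main} follows from Lemma \ref{lem:oracle} and the next result, in which the column space is arbitrary.

\begin{theorem}\label{thm:oracle}
Let $\Lambda\ge\max(n,\kappa)$. Let $M$ be a random matrix of rank $r$ with nonzero singular values in $[1/\Lambda,1]$, uniformly distributed row space, and column space $\U$. Suppose that an independent sample $\Omega_1$ of rate $p/2$ satisfies $\sigma(\Omega_1,\U)\ge1/\Lambda$ with probability at least $1-\delta$, and that
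\begin{equation}\label{eq:poracle}
p\ge C\min\Big\{\frac{k^3\log n}n,\ \Big(\frac{r^3k\log\Lambda\,\log^2n}{n}\Big)^{1/4}\Big\}.
\end{equation}
Then, with probability at least $1-\delta-n^{-3}$, the algorithm applied to a sample of rate $p$ runs in time polynomial in $n$ and $\log\Lambda$ and returns $\widehat M$ with $\|\widehat M-M\|_F\le1/\Lambda$.
\end{theorem}

The two terms of the minimum correspond to the two choices in Step 1. The proof has a deterministic part and a probabilistic part. The deterministic part compares the fitted covariance of the data with the true one. It shows that at a stopping point the fit overestimates the variance in only a few directions, whereas an error in the column space would cause an overestimate in many. Since directions are counted and their sizes play no role, the condition number enters only through $\tau$. The probabilistic part verifies the hypotheses for all $K$ at once.

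Write $M=UV^T$ with $U\in\R^{k\times r}$ and $V\in\R^{n\times r}$. Put $G=UU^T$ and $z=(\operatorname{vec}V,g)$. For a given $K$ define
\[
A=\Sigma(K)^{-1/2}\Sigma(G)\Sigma(K)^{-1/2},\qquad\xi=\Sigma(K)^{-1/2}y,\qquad\rho=\max(2,\|A\|),
\]
\[
\Theta(A)=\xi^T(A-I)\xi-\tr(A-I),\qquad
\psi(a)=\begin{cases}(a-1)^2,&0\le a\le2,\\ a-1,&a\ge2.\end{cases}
\]
There is a matrix $T$ with $\xi=Tz$ and $TT^T=A$. In particular $|\xi|^2\le\rho|z|^2$.

\begin{theorem}\label{thm:det}
Assume $\|M\|\le1$, $\|U\|\le1$, $\sigma_r(U)\ge1/(2\Lambda\sqrt n)$ and $|z|^2\le4L$. Assume also that $\lambda\ge8$, $\dim\Sc\le s$ and $\|(I-\Pi_\Sc)U\|\le\Lambda^{-40}$. Then $\Psi_0\le CL\log\Lambda+\lambda s$, and the following hold at every stopping point $K$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:score}
\Theta(A)\ge\tfrac12\tr\psi(A)-\tfrac14\lambda\rho,
\end{equation}
then $\tr\psi(A)\le6\lambda s$ and $\Pi_\Sc G\Pi_\Sc\preceq6kK$.
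\item[(b)] Suppose in addition that $\sigma(\Omega,\U)\ge1/\Lambda$. Suppose that for every unit vector $e\perp\U$ there is a subspace of $\R^\Omega$, of dimension greater than $24\lambda s$, on which
\begin{equation}\label{eq:stress}
U^T\A^*x=0\quad\text{and}\quad|e^T\A^*x|^2\ge\Lambda^{-10}|x|^2 .
\end{equation}
Then $\|\widehat M-M\|_F\le1/\Lambda$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:det}}

Let $G'=\Pi_\Sc G\Pi_\Sc$, and define $A'$ like $A$ with $G'$ in place of $G$. Since $L\le\Lambda^2$,
\begin{equation}\label{eq:AA}
\|A-A'\|\le L\|G-G'\|/\tau\le2\Lambda^{-12}.
\end{equation}
At $K=I$ we have $\|A'\|\le1$, so $|\xi|^2\le8L$. The second term of \eqref{eq:psi} is at most $L\log(1+L/\tau)$. This proves the bound on $\Psi_0$.

\begin{proof}[Proof of (a)]
Let $s'=\dim\Sc$ and $t=\tr(K^{-1}G')$. The derivative of $\Psi$ at $K$ in the direction $G'-K$ is
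\[
-\Theta(A')+\lambda(\tr G'-\tr K-t+s').
\]
It also equals $\ip{\Gamma}{K^{-1/2}G'K^{-1/2}-I}$, which is at least $-(t+s')$. As $\tr G'\le s'$,
\[
\Theta(A')+(\lambda-1)t\le(2\lambda+1)s' .
\]
From $G'\preceq tK$ we get $\|A'\|\le\max(1,t)$, and hence $\rho\le2+t$. By \eqref{eq:AA},
$|\Theta(A)-\Theta(A')|\le2\Lambda^{-12}(4L\rho+L)\le\rho$. Inserting \eqref{eq:score} gives
\[
\tfrac12\tr\psi(A)+(\lambda-1)t-(\tfrac14\lambda+1)(2+t)\le(2\lambda+1)s'.
\]
For $\lambda\ge8$ this implies $\tr\psi(A)+\lambda t\le6\lambda s'$. Both claims follow, because $s'\le\min(s,k)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\Pi_\perp=I-\Pi_\U$. We claim that $\|\Pi_\perp K\Pi_\perp\|\le2\tau\Lambda^{10}$. If not, let $e\perp\U$ be a leading eigenvector of $\Pi_\perp K\Pi_\perp$, and let $x$ satisfy \eqref{eq:stress}. The matrix $w=\A^*x$ equals $\Pi_\perp w$. Therefore
\[
x^T\Sigma(K)x\ge\ip{w}{\Pi_\perp K\Pi_\perp w}\ge2\tau|x|^2=2\,x^T\Sigma(G)x .
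\]
By the min-max theorem, $A$ has more than $24\lambda s$ eigenvalues in $[0,1/2]$. Each contributes at least $1/4$ to $\tr\psi(A)$, which contradicts (a).

By (a), the $r$-th eigenvalue of $K$ is at least $\sigma_r(\Pi_\Sc U)^2/(6k)\ge\Lambda^{-5}$. Thus $K\succeq\Lambda^{-5}\Pi_{\widehat\U}$, and the claim gives $\|\Pi_\perp\Pi_{\widehat\U}\|^2\le2\tau\Lambda^{15}$. The two subspaces have the same dimension, so $\|\Pi_{\widehat\U}-\Pi_\U\|\le\Lambda^{-5}$.

Since $\|\A\|\le\Lambda$, it follows that $\sigma(\Omega,\widehat\U)\ge1/(2\Lambda)$. Let $E=M-\Pi_{\widehat\U}M$, so that $\|E\|_F\le\sqrt r\,\Lambda^{-5}$. The vector $\A(\widehat M-\Pi_{\widehat\U}M)$ is an orthogonal projection of $\A E$. Hence $\|\widehat M-M\|_F\le(2\Lambda^2+1)\|E\|_F\le1/\Lambda$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:oracle}}

The first lemma establishes \eqref{eq:score} for all $K$ simultaneously. A net in the variable $K$ would have a size that depends on $\kappa$. We instead cover the normalized matrices that occur in \eqref{eq:score}, using only that they are rational functions of $K$.

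\begin{lemma}\label{lem:score}
Fix $\Omega$ and a finite family $\mathfrak S$ of subspaces of dimension at most $s$. Let $z$ be standard Gaussian, and let
\[
\lambda\ge C\big((s^2+kr)\log n+\log|\mathfrak S|\big).
\]
With probability at least $1-n^{-4}$, inequality \eqref{eq:score} holds for all $U\in\R^{k\times r}$ and all $K\succeq0$ with range in a member of $\mathfrak S$.
\end{lemma}

\begin{proof}
Let $B=T^TT$. It has order $N=rn+m\le2L$, and its eigenvalues are those of $A$ together with $rn$ zeros. Put $h(a)=\min(a,2)(a-1)$. Then $h(0)=0$, $h(a)\le a^2-a$ and $h(a)-(a-1)=\psi(a)$. Since $\xi^T(A-I)\xi=z^T(B^2-B)z$,
\[
\Theta(A)-\tfrac12\tr\psi(A)\ \ge\ f(B):=z^Th(B)z-\tr h(B)+\tfrac12\big(\tr\psi(B)-rn\big).
\]
We have $\|h(B)\|\le2\rho$ and $\|h(B)\|_F^2\le4\rho\tr\psi(A)$. For fixed $(U,K)$, Lemma \ref{lem:gauss}(a) shows that with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:fixed}
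f(B)\ge\tfrac12\tr\psi(A)-4\sqrt{u\rho\tr\psi(A)}-4u\rho\ge-12u\rho .
\end{equation}

Let $t=1/(1+\tr B)$ and $\widetilde B=tB$. For each member of $\mathfrak S$, the coordinates of $(\widetilde B,t)$ lie in $[-1,1]$. They are ratios of polynomials of degree $O(L)$ in at most $s^2+kr$ variables, with positive denominator $(1+\tr B)\det\Sigma(K)$. By Lemma \ref{lem:cover}, these pairs have an entrywise $L^{-10}$-net of size at most $|\mathfrak S|\,n^{C(s^2+kr)}$. Take $u=\lambda/52$. With the required probability, \eqref{eq:fixed} holds on the net and $|z|^2\le4L$.

The functions $t\,h(a/t)$ and $t\,\psi(a/t)$ are $4$-Lipschitz in each of $a\ge0$ and $t>0$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant. So $tf(\widetilde B/t)$ is $CL$-Lipschitz in $(\widetilde B,t)$. Moreover $t\rho=\max(2t,\|\widetilde B\|)$ is $2$-Lipschitz and at least $1/(N+1)$. Passing to the nearest point of the net gives $f(B)\ge-13u\rho=-\lambda\rho/4$ everywhere.
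\end{proof}

The next lemma says that the sample sees every subspace of $\R^k$ through a proportional number of independent measurements.

\begin{lemma}\label{lem:expand}
Let $F_1,\dots,F_L\in\R^{k\times n}$, and let $\mathcal E\subset\R^k$ be a subspace. Suppose that $\sum_\alpha\ip{F_\alpha}X^2\ge\|X\|_F^2/\Lambda$ for all $X$ with columns in $\mathcal E$. Let $\Omega'$ be a sample of rate at least $p/2$, where $pn\ge Ck\log n$. With probability at least $1-n^{-4}$ the following holds. For every $j$ and every $E\in\R^{k\times j}$ with orthonormal columns in $\mathcal E$, there is a set $J\subset\Omega'$ with $|J|\ge pjn/4$ such that
\[
\Big\|E^T\sum_{\alpha\in J}x_\alpha F_\alpha\Big\|_F^2\ge\frac{|x|^2}{2\Lambda L^2}\qquad\text{for all }x\in\R^J .
\]
\end{lemma}

\begin{proof}
Let $F$ be the $L\times jn$ matrix with rows $\operatorname{vec}(E^TF_\alpha)$, and let $\Pi=F(F^TF)^{-1}F^T$. By hypothesis $FF^T\succeq\Pi/\Lambda$. It therefore suffices to find $J$ with $\Pi_{JJ}\succeq I/(2L^2)$. By Lemma \ref{lem:cover}, the projections $\Pi$ have a net of size $n^{Ckj}$ and accuracy $1/(2L^2)$ in operator norm.

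Write a point of the net as $OO^T$, where $O$ has $jn$ orthonormal columns. Choose a set $J_0$ of $jn$ rows that maximizes $|\det O_{J_0}|$. By Cramer's rule the entries of $OO_{J_0}^{-1}$ lie in $[-1,1]$. Hence $\|O_{J_0}^{-1}\|\le L$ and $O_{J_0}O_{J_0}^T\succeq I/L^2$. The set $J=J_0\cap\Omega'$ has fewer than $pjn/4$ elements with probability at most $e^{-pjn/16}$. A union bound over the net and over $j$ finishes the proof.
\end{proof}

These two lemmas are enough for the first term in \eqref{eq:poracle}. For nearly square matrices the $k^2$ parameters of $K$ are too many, and we first confine the column space to dimension $O(r/p)$. This is done by shrinking an ellipsoid, in the manner of operator scaling \cite{GGOW}. Each step uses the data only through a matrix of low rank, so that few ellipsoids can be reached.

\begin{lemma}\label{lem:reduce}
Assume $p^4\ge Cr^3k\log\Lambda\,\log^2n/n$, and let $V$ be standard Gaussian and independent of $\Omega$. There is a procedure, running in time polynomial in $n$, that maps the data to a member $\Sc$ of a family $\mathfrak S$ of subspaces. The family depends only on the basis and on $\Omega$, and
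\[
\log|\mathfrak S|\le Ck(r/p)^2\log\Lambda\,\log^2n .
\]
With probability at least $1-3n^{-4}$, for all $\|U\|\le1$, the output for $M=UV^T$ satisfies $\dim\Sc\le550r/p$ and $\|(I-\Pi_\Sc)U\|\le\Lambda^{-40}$.
\end{lemma}

\begin{proof}
Put $d=pn$, $\mu=d/200$, $\eta=1/(32rn)$, $s_0=\lceil3200r/p\rceil$ and $N=\lceil10^5(r/p)\log\Lambda\,\log n\rceil$. The hypothesis gives $s_0,N\le n$.

\emph{The procedure.} For $P\succeq I$, let $q_1,\dots,q_m$ be an orthonormal basis of the span of $P^{-1/2}w_\alpha$, $\alpha\in\Omega$. Define
\[
D=\sum_iq_iq_i^T,\qquad Y=\sum_i\ip{q_i}{P^{1/2}M}\,q_i .
\]
The matrix $Y$ is computable from the data. Completing the $q_i$ to an orthonormal basis shows that $D\preceq nI$.

Keep the $s_0$ leading eigenvalues of $YY^T/\|Y\|_F^2$, which is read as zero if $Y=0$. Write the result as $WW^T$ with at most $s_0$ columns in $W$, and round the entries of $W$ toward zero to multiples of $n^{-3}$. This gives $R\succeq0$ with
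\[
\tr R\le1,\qquad YY^T/\|Y\|_F^2\preceq R+(2/s_0)I ,
\]
and $R$ has at most $n^{Cks_0}$ possible values. Starting from $P=I$, repeat $N$ times the update
\[
P^+=I+P^{1/2}\big(I+\eta(D-\mu I-4rnR)\big)P^{1/2}.
\]
Let $\Sc$ be the span of the eigenvectors of the final $P$ with eigenvalue at most $\Lambda^{100}$. Given $\Omega$, each $P$ is determined by the preceding matrices $R$. So at most $n^{Cks_0N}$ matrices $P$ can be reached, which proves the bound on $|\mathfrak S|$.

\emph{The ellipsoid retains $U$.} Write $\widetilde U=P^{1/2}U$. For fixed $P$ and $\|\widetilde U\|_F=1$, the quantity $\|Y\|_F^2=\sum_i\ip{q_i^T\widetilde U}V^2$ is a positive semidefinite form in $V$, with trace $\tr(\widetilde U^TD\widetilde U)$ and operator norm at most one. By Lemma \ref{lem:gauss}(a), it is at least half its trace minus $4u$, except with probability $e^{-u}$. Take $u=d/4000$, which is at least $Cks_0N\log n$. A union bound over the reachable $P$ and an $n^{-3}$-net of matrices $\widetilde U$ shows that, with probability at least $1-2n^{-4}$, we have $\|V\|_F^2\le2rn$ and
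\[
\|Y\|_F^2\ge\tfrac12\tr(\widetilde U^TD\widetilde U)-5u\|\widetilde U\|_F^2
\]
for all reachable $P$ and all $U$. On the other hand $\|Y\|_F^2=\ip{Y^T\widetilde U}V$, so the Cauchy--Schwarz inequality gives
\[
\|Y\|_F^2\le2rn\tr\big(\widetilde U^T(R+(2/s_0)I)\widetilde U\big).
\]
As $10u+8rn/s_0\le\mu$, these combine to $\tr\big(\widetilde U^T(D-\mu I-4rnR)\widetilde U\big)\le0$. Thus $\tr(U^TPU)$ grows by at most $r$ per step, and $\|(I-\Pi_\Sc)U\|^2\le(N+1)r\Lambda^{-100}\le\Lambda^{-80}$.

\emph{The ellipsoid shrinks.} Work on the event of Lemma \ref{lem:expand} with $F_\alpha=w_\alpha$, $\mathcal E=\R^k$ and $\Omega'=\Omega$. Let $Q=P^{-1}$. Let $\Pi_t$ be the projection onto its eigenvectors with eigenvalue at least $t$, and let $j=\tr\Pi_{\Lambda^8t}$. Apply the lemma to the $j$ leading eigenvectors. It gives a subspace of the range of $\A^*$, of dimension at least $jd/4$, on which
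\[
\|Q^{1/2}w\|_F^2\ge\frac{\Lambda^8t}{2\Lambda L^3}\|w\|_F^2\ge2t\|w\|_F^2 .
\]
For such $w$, at least half of the squared norm of $Q^{1/2}w$ lies in the range of $\Pi_t$. Since $D$ does not depend on the choice of the $q_i$, we obtain $\tr(D\Pi_t)\ge(d/8)\tr\Pi_{\Lambda^8t}$. Put $\theta=1/(100\log\Lambda)$ and $\phi=\tr Q^\theta$. Integration against $\theta t^{\theta-1}dt$ gives
\[
\tr(DQ^\theta)\ge(d/8)\Lambda^{-8\theta}\phi\ge d\phi/10 .
\]

Let $a=\eta D$ and $b=\eta(\mu I+4rnR)$, so that $0\preceq a\preceq I/8$ and $0\preceq b\preceq I/4$. Then
\[
(I+a-b)^{-1}\preceq I-a+b+4a^2+4b^2\preceq I-a/2+2b .
\]
The function $\tr Q^\theta$ is monotone and concave. Hence its next value satisfies
\[
\phi^+\le\phi+\theta\tr\big(Q^\theta(2b-a/2)\big)\le\phi-\theta\eta\,(d\phi/25-8rn).
\]
Initially $\phi=k$, so after $N$ steps $\phi\le200r/p+ke^{-N\theta\eta d/25}\le201r/p$. Every dimension of $\Sc$ contributes at least $1/e$ to $\phi$. Therefore $\dim\Sc\le550r/p$.
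\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Since the row space of $M$ is uniformly distributed, we may realize it as the range of a standard Gaussian matrix $V$, with $(M,V)$ independent of $\Omega$. Then $M=UV^T$ with $U=MV(V^TV)^{-1}$. The matrix $U$ may depend on $V$. This causes no difficulty, because Lemmas \ref{lem:score} and \ref{lem:reduce} hold for all $U$ at once.

Condition \eqref{eq:poracle} implies $k\le n/C$ and $pn\ge Ck\log n$. With probability at least $1-n^{-4}$, the singular values of $V$ lie in $[1,2\sqrt n]$ and $|z|^2\le4L$. On this event $\|U\|\le1$ and $\sigma_r(U)\ge1/(2\Lambda\sqrt n)$.

If the first term attains the minimum in \eqref{eq:poracle}, take $\mathfrak S=\{\R^k\}$ and $s=k$. Otherwise take $\mathfrak S$ from Lemma \ref{lem:reduce}, keeping the members of dimension at most $s=550r/p$. In both cases \eqref{eq:poracle} implies that $\lambda=pn/(100s)$ satisfies the hypothesis of Lemma \ref{lem:score}. So \eqref{eq:score} holds at every stopping point.

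It remains to verify \eqref{eq:stress}. Write $\Omega=\Omega_1\cup\Omega_2$, where the two samples are independent, $\Omega_1$ has rate $p/2$ and $\Omega_2$ has rate $p/(2-p)$. Condition on $M$ and $\Omega_1$, and assume $\sigma(\Omega_1,\U)\ge1/\Lambda$. By duality there is a linear map $\mathcal R:\R^{k\times n}\to\R^{\Omega_1}$, of norm at most $\Lambda$, such that
\[
\Pi_\U\A^*\mathcal Rw=\Pi_\U w\quad\text{for all }w,\qquad\mathcal Rw=0\quad\text{if }\Pi_\U w=0 .
\]
Put $F_\alpha=w_\alpha-\A^*\mathcal Rw_\alpha$, so that $U^TF_\alpha=0$.

Let $X$ have columns in $\U^\perp$, and expand $X=\sum_\alpha x_\alpha w_\alpha$. Then $|x|^2\le\Lambda\|X\|_F^2$, and also $X=\sum_\alpha x_\alpha F_\alpha$. Pairing with $X$ gives $\sum_\alpha\ip{F_\alpha}X^2\ge\|X\|_F^2/\Lambda$. So Lemma \ref{lem:expand} applies with $\mathcal E=\U^\perp$ and $\Omega'=\Omega_2$.

For a unit vector $e\perp\U$, let $J$ be the set given by that lemma. For $x\in\R^J$ let $x'=x-\mathcal R\A^*x\in\R^\Omega$. Then $\A^*x'=\sum_{\alpha\in J}x_\alpha F_\alpha$ and $|x'|\le2\Lambda^2|x|$. Hence $U^T\A^*x'=0$ and
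\[
|e^T\A^*x'|^2\ge\frac{|x|^2}{2\Lambda^5}\ge\Lambda^{-10}|x'|^2 .
\]
The first inequality shows that $x\mapsto x'$ is injective. Its range has dimension at least $pn/4>24\lambda s$, as required.

Theorem \ref{thm:det} now gives the error bound, and with Lemma \ref{lem:descent} it gives the running time. The failure probabilities sum to at most $\delta+6n^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\Lambda=\max\big(1/\varepsilon,(\kappa n^r)^{C\log n}\big)$. Lemma \ref{lem:oracle} gives the oracle condition with $\delta=n^{-3}$. Since $\log\Lambda\le Cr\ell^2$, condition \eqref{eq:pmain} implies \eqref{eq:poracle}.
\end{proof}

\subsection{Weighted Nuclear Norm Minimization}

The last result shows that \eqref{eq:nnm} cannot be repaired by weights.

\begin{theorem}\label{thm:nnm}
Let $k\le n$ be even. There is a unit-norm basis of $\R^{k\times n}$ with $\kappa\le Cn^{10}$ and $\lambda_{\max}(H)\le16$ that has the following property. Let $|\Omega|\le ckn$, and let $D_1,D_2$ be invertible matrices, which may depend on $\Omega$. If $M=uv^T$ with independent standard Gaussian vectors $u,v$, then $M$ minimizes $\|D_1XD_2\|_*$ subject to $\A X=\A M$ with probability at most $C/n$.
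\end{theorem}

\begin{proof}
Let $\mathcal W$ be the space of block diagonal matrices $I_2\otimes Z$ with $Z\in\R^{k/2\times n/2}$. It has dimension $L/4$. A Haar distributed orthonormal basis $\{o_\alpha\}$ satisfies, with positive probability,
\[
\Big\|\Pi_{\mathcal W}\sum_\alpha x_\alpha o_\alpha\Big\|_F\ge|x|/4
\]
for all $x$ with at most $cL$ nonzero entries. This is the restricted isometry property of a random projection \cite{BDDW}. Fix such a basis, put $t=n^{-5}/200$, and let $w_\alpha$ be the normalization of $\Pi_{\mathcal W}o_\alpha+t(I-\Pi_{\mathcal W})o_\alpha$. The eigenvalues of $H$ lie in $[t^2,16]$. Every $Y$ in the range of $\A^*$ satisfies $\|Y-\Pi_{\mathcal W}Y\|_F\le4t\|Y\|_F$.

Let $P=D_1^TD_1$ and $Q=D_2D_2^T$, scaled to have trace one. By continuity there is a $2\times2$ reflection $f$ such that $F_1=f\otimes I_{k/2}$ satisfies $\tr(F_1P)=0$. Put $F_2=f\otimes I_{n/2}$. Then $F_1Y=YF_2$ for all $Y\in\mathcal W$.

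Suppose that $M$ is a minimizer, and put $a=u^TPu$ and $b=v^TQv$. The optimality condition gives $Y=D_1^TY_0D_2^T$ in the range of $\A^*$, with $\|Y_0\|\le1$, such that
\[
Yv=\sqrt{b/a}\,Pu,\qquad Y^Tu=\sqrt{a/b}\,Qv .
\]
In particular $\|Y\|_F\le1$. With $\beta=v^TQF_2v/b$, it follows that
\begin{equation}\label{eq:balance}
|u^T(F_1-\beta I)Pu|=\sqrt{a/b}\;|u^T(F_1Y-YF_2)v|\le8t\,|u|^2|v|/\sqrt b .
\end{equation}

The compressions of $P$ to the two eigenspaces of $F_1$ each have trace $1/2$. In $(F_1-\beta I)P$ they are multiplied by $1-\beta$ and $-1-\beta$, and one of these has modulus at least one. So the symmetric part of this matrix has Frobenius norm at least $1/(2\sqrt n)$. The number $\beta$ is independent of $u$. By Lemma \ref{lem:gauss}(b), except with probability $C/n$, the left side of \eqref{eq:balance} is at least $n^{-5/2}/2$, while $b\ge n^{-2}$ and $|u|,|v|\le2\sqrt n$. The right side is then at most $64tn^{5/2}<n^{-5/2}/2$, a contradiction.
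\end{proof}

\begin{remark}
For $k=n$, the bound $\lambda_{\max}(H)\le16$ implies that $\sum_\alpha w_\alpha w_\alpha^T$ and $\sum_\alpha w_\alpha^Tw_\alpha$ are at most $16nI$. This basis therefore satisfies the correlation condition of \cite{TL} with a bounded parameter. That condition alone does not make nuclear norm minimization succeed.
\end{remark}

\section{Conclusion}\label{sec:concl}

For sufficiently wide matrices with random singular subspaces, low-rank completion can be carried out efficiently in every basis, at the rate known for entries. The conditioning of the basis affects only the running time. This conclusion is false for weighted nuclear norm minimization.

The square case is not resolved here, and the present method meets a specific obstacle there. If the measurements are nearly symmetric matrices, then $M$ and $M^T$ produce nearly the same data. A fitted column covariance can then encode $V$, so $V$ can no longer serve as fresh randomness. We also do not know whether the additive term $k^4$ can be reduced, or whether the random row space can be replaced by a deterministic condition.

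\appendix
\section{Appendix}

\begin{lemma}\label{lem:cover}
Any $N$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(C\Delta N)^q$ sign patterns. Consequently, let $f$ map a subset of $\R^q$ into $[-1,1]^N$, and suppose that each coordinate of $f$ is a ratio of polynomials of degree at most $\Delta$ with positive denominator. For $0<t\le1$, the image of $f$ contains an entrywise $t$-net of size at most $(C\Delta N/t)^q$.
\end{lemma}
\begin{proof}
The first statement is the bound of Warren and of Pollack and Roy \cite[Theorem 6.2.1]{Mat}. For the second, compare each coordinate of $f$ with each multiple of $t$ in $[-1,1]$. Every comparison is the sign of a polynomial. Choose one point for each pattern that occurs.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $z$ be standard Gaussian, and let $B$ be a nonzero symmetric matrix. For $u,t>0$:
\begin{enumerate}
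\item[(a)] $z^TBz\ge\tr B-2\|B\|_F\sqrt u-2\|B\|u$ with probability at least $1-e^{-u}$.
\item[(b)] $|z^TBz|\ge t\max(\|B\|_F,|\tr B|)$ with probability at least $1-C\sqrt t$.
\end{enumerate}
\end{lemma}
Part (a) is \cite[Example 2.12]{BLM}. Part (b) is the Carbery--Wright inequality \cite{CW} in degree two.

\begin{lemma}\label{lem:select}
Let $\mathcal C$ be a set of $k\times r$ matrices with orthonormal columns, of Haar measure at least $n^{-C_1kr}$. Let $h=\max(1,\lfloor k/(4r)\rfloor)$. There are $U_1,\dots,U_h\in\mathcal C$ such that the least singular value of $[U_1\cdots U_h]$ is at least $n^{-C_2r}$, where $C_2$ depends only on $C_1$.
\end{lemma}
\begin{proof}
We may assume $h\ge2$, so that $r\le k/8$. Let $\Pi$ be a fixed projection of rank at least $3k/4$. A uniformly distributed unit vector $x$ satisfies $|\Pi x|\le2t$ with probability at most $(Ct)^{3k/4}$. Using a $t$-net of the unit sphere of $\R^r$, a Haar distributed $U$ satisfies $\sigma_r(\Pi U)\le t$ with probability at most
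\[
(3/t)^r(Ct)^{3k/4}\le(C't)^{k/2}.
\]
Draw $U_1,\dots,U_h$ independently from Haar measure conditioned on $\mathcal C$, and let $\Pi_i$ be the projection onto the orthogonal complement of the columns of the $U_j$ with $j\ne i$. Take $t=n^{-C_3r}$ with $C_3$ so large that $h\,n^{C_1kr}(C't)^{k/2}<1$. With positive probability, $\sigma_r(\Pi_iU_i)>t$ for every $i$. Then $|\sum_iU_ix_i|\ge t\max_i|x_i|$, so the least singular value is at least $t/\sqrt h$.
\end{proof}

\end{document}
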